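\documentclass{llncs}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\RA}{\mathsf A}\newcommand{\RB}{\mathsf B}\newcommand{\RG}{\mathsf G}
\newcommand{\RS}{\mathsf S}\newcommand{\RU}{\mathsf U}\newcommand{\RW}{\mathsf W}
\newcommand{\RX}{\mathsf X}\newcommand{\RY}{\mathsf Y}\newcommand{\RZ}{\mathsf Z}
\newcommand{\E}{\mathbb E}\newcommand{\tCS}{\tilde C_{\mathrm S}}
\DeclareMathOperator{\Var}{Var}

\title{Compressed Secrecy Capacity at Weak Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Exact Solutions for Balanced Binary and Equicorrelated Gaussian Sources}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In compressed secret key agreement, $m$ users compress correlated sources separately, and the key rate is the multivariate mutual information of what they keep. The best key rate under a joint entropy limit is known in general only as a multi-letter expression. We evaluate it exactly, for any number of users and every entropy limit, for two classes of sources. The first consists of sign-symmetric binary sources with balanced and sufficiently weak pairwise couplings. It includes the weakly correlated doubly symmetric binary source, and the zero-field Ising model on any connected vertex-transitive graph at sufficiently high temperature. The second consists of Gaussian sources with a common correlation coefficient $0<\rho\le1/(5+2\ln m)$. Time sharing of binary symmetric or Gaussian test channels, respectively, is optimal, and the converses hold at every block length. For the doubly symmetric binary source with sufficiently weak correlation, the result also solves information-theoretic biclustering and two-sided testing against independence at equal rates.
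\end{abstract}

\section{Introduction}

Users with correlated observations can turn them into a secret key by discussing in public~\cite{maurer,ac93}. When all users want the key and the discussion is unlimited, the largest key rate is the \emph{multivariate mutual information} (MMI) of their sources~\cite{cn04,mmi}. Chan~\cite{chan} asked how much of it survives if the users must first compress their sources separately, down to a given joint entropy rate. The answer, called the \emph{compressed secrecy capacity}, tells how much mutual information can be retained per bit of randomness. He gave a multi-letter characterization and solved the pairwise independent network, and he later settled the related problem of rate-limited discussion for hypergraphical sources~\cite{chan19}. In these models the users share exact copies of independent variables, and it is optimal to discard some of them. Among the questions left in~\cite{chan} are the Gaussian model, and whether noisy test channels give a better, or even the best, scheme.

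For an illustration, let two users observe weakly correlated uniform bits. They may keep a common fraction of their samples. It turns out to be slightly better to quantize the retained samples with a Hamming distortion of about $0.005$. They could also keep parity checks, or quantize linear combinations of many samples, and they could align their codes with each other. A converse has to rule out every such scheme.

When only one of two users compresses, the problem has a single-letter solution~\cite{ac86,nn12}. When both do, it becomes the maximization of $I(f(\RZ_1^n)\wedge g(\RZ_2^n))$ over rate-limited maps. This problem arose in Han's work on distributed hypothesis testing~\cite{han}, and again in pattern recognition~\cite{wo} and biclustering~\cite{ppm}. Han's inner bound uses independent test channels. The outer bounds in~\cite{wo,ppm} allow dependent ones, and they do not meet the inner bound in general. Recent progress concerns the evaluation of the inner bound. Dikshtein, Ordentlich and Shamai~\cite{dos} showed that, for a single sample, binary symmetric and Gaussian test channels are optimal in the low-correlation regime. Pichler~\cite{pichler} proved that time-shared binary symmetric channels exhaust the inner bound for every doubly symmetric binary source. Neither result bounds what codes over many samples can achieve.

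The objective of this work is to prove such a bound, for any number of users. In both source models the users are independent given a latent variable, which we reveal gradually. The part not yet revealed makes the compressed sources dependent, and this could be worth more than any single-letter scheme. We show that it costs each user more rate than it returns. The binary result (Theorem~\ref{thm:bin}) requires balanced couplings of strength below a threshold that depends on the model, but not on the block length or the entropy limit. The Gaussian result (Theorem~\ref{thm:gauss}) requires equal correlations in an explicit range.

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:prelim} collects known results. Section~\ref{sec:ml} gives a criterion for single-letter optimality and the estimates on a single user's code. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:end} discusses their limits.

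\section{Problem Formulation}\label{sec:problem}

Let $V=\{1,\dots,m\}$ with $m\ge2$, and let $\RZ_V$ be a memoryless source. Logarithms are natural. A protocol~\cite{chan} has three phases.
\begin{description}
\item[Compression:] User $i$ maps $n$ samples $\RZ_i^n$, possibly with private randomization, to a finitely valued $\RU_i$.
\item[Discussion:] The users discuss in public without a rate limit, using only their compressed sources $\RU_i$.
\item[Key generation:] All users recover a key $\mathsf K$ with vanishing error probability. If $K$ is its alphabet and $\mathsf F$ is the discussion, then $\ln|K|-H(\mathsf K|\mathsf F)=o(n)$.
\end{description}
The compressed secrecy capacity $\tCS(\alpha)$ is the supremum of $\liminf\frac1n\ln|K|$ subject to $\limsup\frac1nH(\RU_V)\le\alpha$. We study two source models.

\begin{definition}\label{def:bin}
Real couplings $w_{ik}=w_{ki}$, $i\ne k$, are \emph{balanced} if
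\begin{equation}\label{eq:bal}
\sum_{i\in B,\,k\notin B}w_{ik}^2\ge1\quad\text{for }\emptyset\ne B\subsetneq V,\text{ with equality when }|B|=1.
\end{equation}
A \emph{binary $(w,M)$-source of strength $\rho>0$} has a law $P$ on $\{\pm1\}^V$ such that, for all $z$,
\[
P(z)=P(-z)\quad\text{and}\quad\Bigl|2^mP(z)-1-\rho\sum_{i<k}w_{ik}z_iz_k\Bigr|\le M\rho^2 .
\]
\end{definition}

Couplings $\pm d^{-1/2}$ with arbitrary signs on the edges of a $d$-regular, $d$-edge-connected graph are balanced. Every connected vertex-transitive graph is of this kind~\cite{mader}. For a suitable $M$ and small $\rho$, the definition covers the Ising law $P(z)\propto\exp(\rho\sum_{i<k}w_{ik}z_iz_k)$, as well as $m$ equally noisy copies of a uniform bit. The case $m=2$, $w_{12}=1$, $M=0$ is the doubly symmetric binary source with correlation $\rho$.

\begin{definition}
The \emph{equicorrelated Gaussian source} has jointly Gaussian components with mean $0$, variance $1$ and $\E\RZ_i\RZ_k=\rho\in(0,1)$ for $i\ne k$.
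\end{definition}

\section{Preliminaries}\label{sec:prelim}

The total correlation and the MMI are
\[
T(\RY_B):=D\Bigl(P_{\RY_B}\Big\|\prod_{i\in B}P_{\RY_i}\Bigr),\qquad
I(\RY_V):=\min_{\mathcal P}\frac{T(\RY_V)-\sum_{C\in\mathcal P}T(\RY_C)}{|\mathcal P|-1},
\]
where $\mathcal P$ ranges over partitions of $V$ into at least two blocks. The partition into singletons gives $I(\RY_V)\le T(\RY_V)/(m-1)$. By~\cite[Propositions~1 and~2]{chan}, $\tCS$ is continuous, non-decreasing and concave, and
\begin{equation}\label{eq:ml}
\tCS(\alpha)=\sup\lim_{n\to\infty}\tfrac1nI(\RU_V),
\end{equation}
where the supremum is over compressions that meet the entropy limit. Since the users compress independently,
\begin{equation}\label{eq:id}
I(\RU_B\wedge\RZ_B^n)=\sum_{i\in B}I(\RU_i\wedge\RZ_i^n)-T(\RU_B).
\end{equation}
A \emph{test channel} is a kernel $P_{\RZ'_V|\RZ_V}=\prod_iP_{\RZ'_i|\RZ_i}$ with $I(\RZ'_V\wedge\RZ_V)<\infty$. It satisfies the same identity.

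We will use the strong functional representation lemma~\cite{sfrl}: if $J=I(\RX\wedge\RY)<\infty$, then $\RY$ can be realized as a function of $\RX$ and a variable $\RS$ independent of $\RX$, with $H(\RY|\RS)\le J+\ln(J+1)+O(1)$.

\section{Multi-letter bounds}\label{sec:ml}

\subsection{A criterion for single-letter optimality}

Let $\mathscr F$ be a family of test channels that includes one whose output is independent of its input. Let $C_{\mathscr F}$ be the smallest continuous, non-decreasing and concave function on $[0,\infty)$ lying above the points
\[
\bigl(I(\RZ'_V\wedge\RZ_V),\ I(\RZ'_V)\bigr),\qquad\RZ'_V\in\mathscr F .
\]
For $0<\lambda<1$, put $\varphi(\lambda):=\sup_{\mathscr F}\bigl[T(\RZ'_V)-\lambda\sum_iI(\RZ'_i\wedge\RZ_i)\bigr]$.

\begin{proposition}\label{pro:crit}
$\tCS\ge C_{\mathscr F}$. Equality holds if, for every $\lambda\in(0,1)$, the supremum $\varphi(\lambda)$ is attained by a channel with $I(\RZ'_V)=T(\RZ'_V)/(m-1)$, and every compression satisfies
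\begin{equation}\label{eq:goal}
T(\RU_V)-\lambda\sum_iI(\RU_i\wedge\RZ_i^n)\le n\varphi(\lambda).
\end{equation}
\end{proposition}

\begin{proof}
The lower bound is a multi-user version of Han's. By quantizing the outputs finely, we may assume that $\RZ'_V$ is finitely valued. Realize each $\RZ_i'^n$ as a function of $(\RZ_i^n,\RS_i)$ by the representation lemma, with the $\RS_i$ independent of each other and of the source. Data processing gives
\[
\sum_{i\in B}H(\RZ_i'^n|\RS_i)-H(\RZ_B'^n|\RS_V)=T\bigl((\RZ_i'^n,\RS_i)_{i\in B}\bigr)\ge nT(\RZ'_B).
\]
Also $H(\RZ_B'^n|\RS_V)\ge nI(\RZ'_B\wedge\RZ_B)$. With~\eqref{eq:id}, these give
\[
H(\RZ_B'^n|\RS_V)=nI(\RZ'_B\wedge\RZ_B)+O(\ln n)\quad\text{for all }B.
\]
By Carath\'eodory's theorem, this vector of conditional entropies is obtained by time sharing finitely many values of $\RS_V$. Hence~\eqref{eq:ml} gives the lower bound.

For the converse, put $s=\lambda/((1-\lambda)(m-1))$. By~\eqref{eq:id} and the hypotheses,
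\[
I(\RU_V)-sH(\RU_V)\le\frac{n\varphi(\lambda)}{(1-\lambda)(m-1)}
=n\max_{\mathscr F}\bigl[I(\RZ'_V)-sI(\RZ'_V\wedge\RZ_V)\bigr].
\]
Since $s>0$ is arbitrary, $\tCS\le C_{\mathscr F}$.\qed
\end{proof}

\subsection{One binary user}\label{sec:onebin}

A uniform sign and a noisy copy with correlation $\sqrt x$ have mutual information
\[
\Phi(x):=\sqrt x\,\operatorname{artanh}\sqrt x+\tfrac12\ln(1-x)=\sum_{k\ge1}\frac{x^k}{2k(2k-1)},\qquad\Phi(1)=\ln2 .
\]
Let $F$ be the least concave function on $[0,\ln2]$ with $F(\Phi(x))\ge x^2/2$. Since $x/2\le\Phi(x)\le x$, we have $F(r)\le r$.

Let $\RX$ be a uniform sign and $\RW$ an independent vector of i.i.d.\ uniform signs. They will be a user's present sample and future samples. Let $\RU$ be a finitely valued random function of $(\RX,\RW)$, and define
\begin{gather*}
\RA:=\E[\RX|\RU],\qquad\RB:=\E[\RX|\RU,\RW],\qquad f:=\E[\RA|\RW],\\
x:=\E\RA^2,\qquad\Delta:=\E(\RB-\RA)^2,\qquad e:=\Delta+\Var(\RA^2),\qquad D:=\sum_j(\E f\RW_j)^2 .
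\end{gather*}
Given $0\le\epsilon\le10^{-4}$, define $r$ and $y$ by
\[
r:=\epsilon I(\RU\wedge\RX)+(1-\epsilon)I(\RU\wedge\RX|\RW)
=\epsilon\,\E\Phi(\RA^2)+(1-\epsilon)\,\E\Phi(\RB^2)=\Phi(y).
\]
Here $r$ will be the rate charged to the present sample, and $D$ will measure the main gain from coding across samples.

\begin{lemma}\label{lem:bin}
\begin{enumerate}
\item[(a)] $e\le14(y-x)$.
\item[(b)] If $x\ge0.89$, then $D\le0.88(y-x)$. In particular, $x^2/2+D\le F(r)$.
\item[(c)] If $x<0.89$, then $x^2/2+D\le F(r)-10^{-4}y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cases $y=0$ and $x=1$ are trivial, so exclude them. Since $\E[\RB|\RU]=\RA$, we have $\E\RB^2=x+\Delta$ and $\sigma:=\E\Phi(\RB^2)-\E\Phi(\RA^2)\ge0$. Convexity of $\Phi$ gives
\begin{gather}
(1-\epsilon)\Delta\le y-x,\label{eq:b1}\\
\bigl[\E\Phi(\RA^2)-\Phi(x)\bigr]+(1-\epsilon)\sigma=\Phi(y)-\Phi(x)\le\frac{\ln2-\Phi(x)}{1-x}\,(y-x).\label{eq:b2}
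\end{gather}

(a) The coefficients of $\Phi$ are positive, so its second divided difference at $(u,x,x)$ increases with $u\ge0$. Therefore
\[
\E\Phi(\RA^2)-\Phi(x)\ge\Var(\RA^2)\sum_{j\ge0}\frac{(j+1)x^j}{(2j+4)(2j+3)}\ge\frac{\Var(\RA^2)}{12}\sum_{j\ge0}\frac{x^j}{j+1}.
\]
The coefficient of $x^j$ in $(\ln2-\Phi(x))/(1-x)$ is $\sum_{k>j}\frac1{2k(2k-1)}\le\frac1{j+1}$. Thus~\eqref{eq:b2} gives $\Var(\RA^2)\le12(y-x)$, and (a) follows with~\eqref{eq:b1}.

(b) The linear part $f_1$ of $f$ satisfies $\E ff_1=\E f_1^2=D$ and $\E f_1^4\le3D^2$. H\"older's inequality then gives the standard estimate (cf.~\cite[Chapter~9]{od})
\[
D\le\sqrt3\,\|f\|_{4/3}^2\le\sqrt3\,\|f\|_1\|f\|_2 .
\]
As $\E[\RB|\RW]=0$, we have $f=\E[\RA-\RB|\RW]$, so $\|f\|_2^2\le\Delta$ and $\|f\|_1\le\E|\RB-\RA|$. Put $\RA_s=\RA+s(\RB-\RA)$. The second derivative of $a\mapsto\Phi(a^2)$ is $1/(1-a^2)$, so
\[
\sigma=\E\int_0^1(1-s)\frac{(\RB-\RA)^2}{1-\RA_s^2}\,ds,
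\]
where the integrand is $0$ if $|\RA|=1$. Since $\E\RA_s^2\ge x$, the Cauchy--Schwarz inequality gives $(\E|\RB-\RA|)^2\le2(1-x)\sigma$. By~\eqref{eq:b1} and~\eqref{eq:b2},
\[
D\le\sqrt{6(1-x)\sigma\Delta}\le\frac{\sqrt{6(\ln2-\Phi(x))}}{1-\epsilon}\,(y-x).
\]
Now $\ln2-\Phi(0.89)<0.1288$, so the factor is below $0.88$. Consequently $x^2/2+D\le y^2/2\le F(r)$.

(c) For every $\theta$, $D\le\|f\|_2^2\le\E(\RA-\theta\RB)^2$. The best $\theta$ gives $D\le x\Delta/(x+\Delta)$. By~\eqref{eq:b1}, $(1-\epsilon)D\le x(1-x/y)\le y/4$, and so
\[
x^2/2+D\le q+\epsilon y,\qquad q:=x^2/2+x-x^2/y .
\]
It suffices to prove $q\le F(r)-0.0004y$. If $y>0.9801$, then
\[
F(r)-q\ge\frac{y^2}2-q=(y-x)\Bigl(\frac{x+y}2-\frac xy\Bigr)>0.09\cdot0.026>0.002 .
\]
If $y\le0.9801$, then $\Phi(0.9801)<0.66167$ and concavity give $F(r)\ge0.7258r$. Since $r\ge y/2$, it remains to show $q\le0.725\Phi(y)$. The tangent to $\Phi$ at $u$ gives $0.725\Phi(y)\ge c^2y-\beta$ for each column of the table.
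\[
\begin{array}{c|cccc}
\sqrt u&0&0.8&0.95&0.98\\\hline
c&0.6&0.7&0.836&0.9218\\
\beta&0&0.052&0.2131&0.3543\\
\text{range of }x\ &\ [0,0.3]\ &\ [0.3,0.6]\ &\ [0.6,0.81]\ &\ [0.81,0.89]
\end{array}
\]
Using $x^2/y+c^2y\ge2cx$, we get $q-0.725\Phi(y)\le x^2/2-(2c-1)x+\beta$. This convex polynomial is non-positive at both ends of the listed range, and hence throughout it.\qed
\end{proof}

\subsection{One Gaussian user}\label{sec:onegauss}

We use the Brownian representation of relative entropy due to F\"ollmer; see~\cite{lehec}. Let $(\RX_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^n$, and let $\RU$ be a finitely valued random function of $\RX_1$. For $t<1$ and each value $u$ of positive probability, $\pi_u(t,\xi):=\Pr(\RU=u|\RX_t=\xi)$ is smooth and positive. For $t\le s<1$, define
\[
\RS_t:=\nabla\ln\pi_{\RU}(t,\RX_t),\qquad j(t):=\E|\RS_t|^2,\qquad N(t,s):=\E\bigl|\E[\RS_t|\RX_{[0,s]}]\bigr|^2 .
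\]

\begin{lemma}\label{lem:score}
\begin{enumerate}
\item[(a)] $j$ is finite and non-decreasing, and $I(\RU\wedge\RX_s)=\frac12\int_0^sj(t)\,dt$ for $s\le1$.
\item[(b)] $N(t,s)\le(1-2\theta)j(t)+\theta^2j(s)$ for every real $\theta$.
\item[(c)] $N(t,t+h)=\sum_{k\ge1}c_k(t)h^k$, where $c_k(t)\ge0$ and $c_1(t)\ge j(t)^2/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the heat kernel gives $\RS_t=\E[\RX_1-\RX_t|\RU,\RX_t]/(1-t)$, so $j(t)\le n/(1-t)$. Both $\pi_u(t,\RX_t)$ and $\nabla\pi_u(t,\RX_t)$ are martingales. It\^o's formula for $\sum_u\pi_u\ln\pi_u$ gives the integral in (a), which extends to $s=1$ by bounded convergence. Moreover,
\[
\E\langle\RS_t,\RS_s\rangle=\sum_u\E\langle\nabla\ln\pi_u(t,\RX_t),\nabla\pi_u(s,\RX_s)\rangle=j(t),
\]
and therefore $j(s)-j(t)=\E|\RS_s-\RS_t|^2\ge0$. Since $\E[\RS_s|\RX_{[0,s]}]=\sum_u\nabla\pi_u=0$, we have $N(t,s)\le\E|\RS_t-\theta\RS_s|^2$, which is (b).

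For (c), fix $\RX_t$ and expand $\E[\RS_t|\RX_{[0,1]}]$ in Hermite polynomials of $\RX_1-\RX_t$. Conditioning on the path up to $t+h$ multiplies the squared norm of the degree-$k$ part by $(h/(1-t))^k$. The constant part is zero. The linear part has coefficient matrix $J=\E[\RS_t\RS_t^{\top}|\RX_t]$. Hence $c_1=\E\operatorname{tr}J^2\ge(\E\operatorname{tr}J)^2/n$.\qed
\end{proof}

Put $\mu=m-1$ and $\ell(a)=-\ln(1-a)$, and define
\begin{gather*}
g(z):=\frac{\mu z}{1+\mu z},\qquad
\Gamma(z):=\int_0^z\frac{g(s)}{1-s}\,ds=\frac{\mu\ell(z)-\ln(1+\mu z)}m,\\
\eta(a):=1-\frac{(1-a)\ell(a)}a=\sum_{k\ge1}\frac{a^k}{k(k+1)},\qquad
\delta(a,z):=\Gamma(z)-(1-\eta(a))\,z\Gamma'(z).
\end{gather*}
The integral in the next lemma will bound twice one user's share of the total correlation.

\begin{lemma}\label{lem:gauss}
Let $0<\rho\le1/(5+2\ln m)$, and let $a_0\in(0,1)$ satisfy $\delta(a_0,\rho a_0)\ge0$. Put $p=1/a_0$, $z_t=(\rho-t)/(p-t)$ and $\lambda_0=\rho(1-a_0)\Gamma'(\rho a_0)$. Then
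\begin{equation}\label{eq:one}
\int_0^\rho\bigl[g(z_t)^2j(t)+g'(z_t)N(t,\rho)\bigr]dt\le2\lambda_0I(\RU\wedge\RX_1)+n\bigl[\Gamma(\rho a_0)-\lambda_0\ell(a_0)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
For $0\le t\le\rho$, write $z=z_t$, $a=(1-t)/(p-t)$, $v=\mu z$ and $W=zg'(z)=v/(1+v)^2$. The functions $g,\Gamma$ are evaluated at $z$, and $\ell,\eta$ at $a$, unless stated otherwise. A dot denotes $(p-t)\frac d{dt}$. Then $\dot a=a-1$, $\dot z=z-1$, $z\le\rho a\le1/6$, and $(1-a)/(1-z)$ is constant. Let
\[
A_k:=\int_0^a\frac{\xi^k}{(1-\xi)^2}\,d\xi .
\]
We have $A_1=a\eta/(1-a)$. Also $A_{k+1}\ge\frac23aA_k$ for $k\ge1$, because $(1-\xi)^{-2}$ is increasing.

\emph{Multipliers.} Define Lipschitz functions of $t$ by
\[
\gamma:=\max(\delta,0),\qquad b:=\max(-\delta,0)/\eta,\qquad\lambda:=(z\Gamma'-\Gamma+\gamma)/A_1 .
\]
All three vanish at $t=\rho$. At $t=0$ we have $b=0$, $\lambda=\lambda_0$ and $\gamma=\Gamma-\lambda_0\ell$. The definitions imply $\lambda a/(1-a)=z\Gamma'+b$ and $\lambda\ell=\Gamma+b-\gamma$. Differentiating $\lambda\ell$ and $\lambda A_1$ gives, almost everywhere,
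\begin{equation}\label{eq:ode}
-\dot\lambda\ell+\lambda+\dot b=g+\dot\gamma,\qquad-\dot\lambda A_1+b=W-\dot\gamma .
\end{equation}
We prove below that
\begin{equation}\label{eq:signs}
\dot\gamma\le0\quad\text{and}\quad b\le(1-\tfrac32\rho)W .
\end{equation}
These imply $-\dot\lambda A_1\ge\frac32\rho W\ge0$, and hence
\begin{equation}\label{eq:high}
-\dot\lambda A_k\ge\tfrac32\rho W(\tfrac23a)^{k-1}\ge Wz^{k-1}\qquad(k\ge2).
\end{equation}

\emph{The integral.} Let $y(t)=(p-t)j(t)$. For $0\le\xi<a$ and $s=t+\xi(p-t)$, put
\[
e(\xi):=(p-t)N(t,s)-\xi y(t)=\sum_{k\ge1}e_k\xi^k .
\]
Lemma~\ref{lem:score}(c) gives $e_k\ge0$ for $k\ge2$, and $e_1\ge y^2/n-y\ge y-n$. Part (b) with $\theta=1-\xi$ gives $y(s)\ge y(t)+e(\xi)/(1-\xi)$. Thus $\dot y\ge e_1$ almost everywhere, and
\[
R(t):=\int_t^1j(s)\,ds=\int_0^a\frac{y(s)}{1-\xi}\,d\xi\ge y\ell+\sum_{k\ge1}e_kA_k .
\]
Set $\Psi=\lambda R-by+n\gamma$. Since $\dot R=-y$, relations \eqref{eq:ode}--\eqref{eq:high} yield
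\begin{align*}
-\dot\Psi&\ge gy+We_1-\dot\gamma\,(e_1-y+n)-\dot\lambda\sum_{k\ge2}e_kA_k\\
&\ge gy+g'(z)e(z)=(p-t)\bigl[g^2j(t)+g'(z)N(t,\rho)\bigr],
\end{align*}
where the equality uses $g=g^2+W$. As $j$ is non-decreasing and $b\ge0$, the singular part of $-d\Psi$ is non-negative. So the left side of~\eqref{eq:one} is at most $\Psi(0)-\Psi(\rho)$, which is the right side.

\emph{First inequality in~\eqref{eq:signs}.} Put $\chi=\frac{z(1-a)}{a(1-z)}\le\frac16$. Differentiation gives
\[
\dot\delta=W\bigl\{1-\eta\,[1+(1+v)(1-\chi)]\bigr\}.
\]
We must show $\dot\delta\le0$ where $\delta>0$. There, using $\frac{1-z}{1-s}\le1-(z-s)$ and $g(s)\ge g(z)s/z$,
\begin{align*}
1-\eta<\frac{\Gamma}{z\Gamma'}&=\frac1{zg(z)}\int_0^zg(s)\frac{1-z}{1-s}\,ds\\
&\le\frac{(1+v)(v-\ln(1+v))}{v^2}-\frac z6\le\frac{3+2v}{6+2v}-\frac z6 .
\end{align*}
The last step holds because $\ln(1+v)-\frac{v(6+5v)}{2(3+v)(1+v)}$ vanishes at $0$ and has derivative $\frac{v^3}{(3+v)^2(1+v)^2}$. Hence $\eta\ge\frac3{6+2v}+\frac z6$. If $v\ge1$, then
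\[
1+(1+v)(1-\chi)\ge\frac{11+5v}6\ge\frac{6+2v}3\ge\frac1\eta,
\]
as required. Let $v<1$. Comparing power series gives $\eta\le\ell/2$, that is, $(1-a)\eta/a\le(1-\eta)/2$. Therefore
\[
\eta(2+v)-1\ge z\Bigl[\frac\mu{6+2v}+\frac{2+v}6\Bigr],\qquad
\eta\chi(1+v)\le\frac{3z(1+v)(3+2v)}{5(6+2v)} .
\]
The first bound is at least the second when $\mu+\frac15\ge\frac43v+\frac{13}{15}v^2$. This holds because $\mu\ge6v$.

\emph{Second inequality in~\eqref{eq:signs}.} Put $\omega=\ln(1+v)-g=\sum_{k\ge2}g^k/k$. As $1+v\le m$, we have $\omega\le g^2(\frac12+\ln m)$. Where $b>0$, its definition gives
\[
mb=\frac{\omega}{\eta(a)}+g-\frac v{1-z}\Bigl(1-\frac{\eta(z)}{\eta(a)}\Bigr)\le\frac{2\rho\mu\omega}v+\rho g .
\]
Here we used $\eta(a)\ge a/2\ge z/(2\rho)$, $\eta(z)/\eta(a)\le\rho$ and $v/(1-z)\ge g$. Since $W=g^2/v=g/(1+v)$, it follows that $b/W\le\rho(2+2\ln m)\le1-\frac32\rho$.\qed
\end{proof}

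\section{Main Results}\label{sec:main}

For a binary source and $x_V\in[0,1]^V$, the \emph{binary symmetric test channel} multiplies each $\RZ_i$ by an independent sign of mean $\sqrt{x_i}$. Write $T(x_V)$ for the total correlation of its output. Then $I(\RZ'_V\wedge\RZ_V)=\sum_i\Phi(x_i)-T(x_V)$.

\begin{theorem}\label{thm:bin}
For all $m\ge2$, balanced couplings $w$ and $M\ge0$, there is $\rho_0>0$ with the following property. For every binary $(w,M)$-source of strength $\rho\le\rho_0$,
\[
\tCS(\alpha)=C_{\mathscr F}(\alpha)\quad\text{for all }\alpha\ge0,
\]
where $\mathscr F$ is the family of binary symmetric test channels. Moreover, \eqref{eq:goal} holds for every $n$ and every $\lambda\in(0,1)$.
\end{theorem}

\begin{proof}
We verify the hypotheses of Proposition~\ref{pro:crit}. Implied constants depend only on $m,w,M$. In particular they do not depend on $n$, $\lambda$ or the compression.

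\emph{Step 1: reduction to one sample.} Let $\epsilon=1-2^m\min P=O(\rho)$. Then $P$ is a mixture of the uniform law, with weight $1-\epsilon$, and another sign-symmetric law. Let $\RG=*$ if a sample comes from the uniform law, and $\RG=\RZ_V$ otherwise. The users are independent given $\RG$, and the event $\{\RG=*\}$ is independent of each single $\RZ_i$. The chain rule gives
\begin{align*}
T(\RU_V)&=\sum_{t=1}^n\Bigl[\sum_iI(\RU_i\wedge\RG_t|\RG^{t-1})-I(\RU_V\wedge\RG_t|\RG^{t-1})\Bigr],\\
I(\RU_i\wedge\RZ_i^n)&=\sum_{t=1}^n\Bigl[\epsilon I(\RU_i\wedge\RZ_{it}|\RG^{t-1})+(1-\epsilon)I(\RU_i\wedge\RZ_{it}|\RG^{t-1},\RZ_{i,t+1}^n)\Bigr].
\end{align*}
For the second line, expand $I(\RU_i\wedge\RG^n)$ forwards in time and $I(\RU_i\wedge\RZ_i^n|\RG^n)$ backwards.

Fix $t$ and condition on a value of $\RG^{t-1}$. Put $\RX_i=\RZ_{it}$ and $\RW_i=\RZ_{i,t+1}^n$. The $\RU_i$ are now outputs of independent channels with inputs $(\RX_i,\RW_i)$. Use the notation of Section~\ref{sec:onebin} with a subscript $i$. The second bracket above becomes $r_i$; call the first $\tau$. To prove~\eqref{eq:goal}, it suffices to show
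\begin{equation}\label{eq:local}
\tau\le\varphi(\lambda)+\lambda\sum_ir_i .
\end{equation}

Define the even polynomial $L(a_V):=\E\prod_i(1+a_i\RZ_i)$. Given $\RU_i$, the law of $\RG_t$ has density $1+\RA_i\E[\RX_i|\RG_t]$ with respect to its prior. The product of these densities has normalizing constant $L(\RA_V)$. The divergence of the true posterior given $\RU_V$ from this normalized product is non-negative, which says
\begin{equation}\label{eq:var}
\tau\le\E\ln L(\RA_V).
\end{equation}
Give power series the submultiplicative norm $\|\sum_\kappa c_\kappa a^\kappa\|=\sum_\kappa|c_\kappa|2^{|\kappa|}$. With $Q(a_V)=\sum_{i<k}w_{ik}a_ia_k$, Definition~\ref{def:bin} gives, in this norm,
\begin{equation}\label{eq:series}
\ln L=\rho Q+O(\rho^2),\qquad\Xi:=L\ln L-L+1=\tfrac12\rho^2Q^2+O(\rho^3).
\end{equation}
The quantity $T(x_V)$ is the mean of $\Xi(\pm\sqrt{x_1},\dots,\pm\sqrt{x_m})$ over uniform signs. All monomials of $\Xi$ have degree at least four, so
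\begin{equation}\label{eq:T}
T(x_V)=\frac{\rho^2}2\sum_{i<k}w_{ik}^2x_ix_k+O(\rho^3)\max_ix_i^2,
\end{equation}
and the remainder has gradient $O(\rho^3)$. By~\eqref{eq:bal},
\begin{equation}\label{eq:dir}
\sum_{i<k}w_{ik}^2x_ix_k=\sum_i\frac{x_i^2}2-\mathcal E(x_V),\qquad\mathcal E(x_V):=\frac12\sum_{i<k}w_{ik}^2(x_i-x_k)^2 .
\end{equation}

\emph{Step 2: dependence through the future samples.} For $l\ge0$, put
\[
h_{i,l}:=\E[\RA_i^l|\RX_i,\RW_i]-\E[\RA_i^l|\RX_i].
\]
We claim $\|h_{i,l}\|_2=O(l\sqrt{e_i})$. For $l=1$, we have $h_{i,1}=f_i+\RX_i\nu_i$, where
\[
f_i=\E[\RA_i-\RB_i|\RW_i],\qquad\nu_i=\E[\RA_i(\RB_i-\RA_i)+\RA_i^2-x_i\,|\,\RW_i].
\]
Both have mean zero and norm $O(\sqrt{e_i})$. For general $l$, the power $\RA_i^l$ differs by at most $l|\RA_i^2-x_i|$ from $x_i^{l/2}$ if $l$ is even, and from $x_i^{(l-1)/2}\RA_i$ if $l$ is odd. The claim follows.

Now expand
\[
\E\RA_V^\kappa=\E\prod_i\bigl(\E[\RA_i^{\kappa_i}|\RX_i]+h_{i,\kappa_i}\bigr).
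\]
Let $\E_\otimes$ denote expectation under the product of the marginal laws of the $\RA_i$. Since $\E[\RA_i^l|\RX_i=s]=\E[\RA_i^l(1+s\RA_i)]$, the term with no factor $h$ is $\E_\otimes[L(\RA_V)\RA_V^\kappa]$. Terms with exactly one factor $h$ vanish on conditioning on $\RX_V$.

In the remaining terms, condition on $(\RX_V,\RG_{t+1}^n)$, which makes the $\RW_i$ independent. This conditioning preserves each non-constant Walsh character of $\RW_i$ with probability at most $\epsilon$ and annihilates it otherwise. It therefore multiplies $\|h_{i,l}\|_2$ by at most $\sqrt\epsilon$. As $|h_{i,l}|\le2$, these terms total $O(\rho|\kappa|^2)\sum_ie_i$.

This estimate suffices for the $O(\rho^2)$ part of $\ln L$. For the part $\rho Q$, note that $(\RW_i,\RW_k)$ consists of i.i.d.\ pairs of uniform signs with correlation $\rho_{ik}=\rho w_{ik}+O(\rho^2)$. Their Walsh expansions give
\begin{align*}
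\rho w_{ik}\E h_{i,1}h_{k,1}&=\rho w_{ik}\bigl(\E f_if_k+\rho_{ik}\E\nu_i\nu_k\bigr)\\
&\le\rho^2w_{ik}^2\,\frac{D_i+D_k}2+O(\rho^3)(e_i+e_k).
\end{align*}
Sum over all monomials, using~\eqref{eq:bal}, \eqref{eq:var} and $\E_\otimes L=1$. We obtain
\[
\tau\le\E_\otimes\Xi(\RA_V)+\frac{\rho^2}2\sum_iD_i+O(\rho^3)\sum_ie_i .
\]

\emph{Step 3: comparison with symmetric channels.} In $\E_\otimes\Xi$, replace each $\RA_i$ by a uniform sign times $\sqrt{x_i}$. The mean of $Q^2$ is unchanged, because $\E\RA_i=0$. By Taylor's theorem, an even moment of order $l$ changes by $O(l^2e_i)$. An odd moment of $\RA_i$ is $O(l\sqrt{e_i})$. Since $\Xi$ is even, a monomial with an odd exponent has at least two odd exponents. So~\eqref{eq:series} shows that the total change is $O(\rho^3)\sum_ie_i$. With Lemma~\ref{lem:bin}(a),
\begin{equation}\label{eq:key}
\tau\le T(x_V)+\frac{\rho^2}2\sum_i\bigl[D_i+O(\rho)(y_i-x_i)\bigr].
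\end{equation}

\emph{Step 4: proof of~\eqref{eq:local}.} Suppose first that every $x_i\ge0.89$. On $[0.89,1]^V$, each partial derivative of $T$ is at least $\frac{\rho^2}2(0.89-O(\rho))$. For small $\rho$, \eqref{eq:key} and Lemma~\ref{lem:bin}(b) give $\tau\le T(y_V)$. Since $\Phi(y_i)=r_i$, this proves~\eqref{eq:local}.

Otherwise, $B=\{i:x_i<0.89\}$ is non-empty. We claim that
\[
10^{-4}\sum_{i\in B}y_i+\mathcal E(x_V)\ge c\sum_{i\in V}y_i
\]
for some $c>0$ depending only on $m$ and $w$. This is clear if $B=V$. If not, \eqref{eq:bal} provides $i\in B$ and $k\notin B$ with $w_{ik}\ne0$. Then $y_i\ge0.4$ or $x_k-x_i\ge0.4$, while $\sum_iy_i\le m$. This proves the claim. Equations \eqref{eq:T}--\eqref{eq:key} and Lemma~\ref{lem:bin}(b,c) now give
\[
\tau\le\frac{\rho^2}2\sum_i\bigl[F(r_i)-(c-O(\rho))y_i\bigr].
\]
On the other hand, applying~\eqref{eq:T} at $(u,\dots,u)$ shows that
\[
\frac{\rho^2}2(1-O(\rho))\frac{u^2}2\le\frac{\varphi(\lambda)}m+\lambda\Phi(u)\qquad(0\le u\le1).
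\]
Taking the concave envelope gives $\frac{\rho^2}2(1-O(\rho))F(r_i)\le\varphi(\lambda)/m+\lambda r_i$. Since $F(r_i)\le y_i$, summing over $i$ proves~\eqref{eq:local} for small $\rho$.

\emph{Step 5: the optimal partition.} Let $x_V$ now denote a maximizer for $\varphi(\lambda)$, and put $\bar x=\max_ix_i$. If $\bar x=0$, there is nothing to prove. Its value is at least the average of the values at the $m$ points $(x_i,\dots,x_i)$. By~\eqref{eq:T} and~\eqref{eq:dir}, $\mathcal E(x_V)=O(\rho)\bar x^2$. The couplings form a connected graph, so $x_i=(1+O(\sqrt\rho))\bar x$ for all $i$. Applying~\eqref{eq:T} also to each block, the value of a partition $\mathcal P$ in the MMI is
\[
\frac{\rho^2\bar x^2}{4(|\mathcal P|-1)}\Bigl[\sum_{C\in\mathcal P}\ \sum_{i\in C,\,k\notin C}w_{ik}^2+O(\sqrt\rho)\Bigr].
\]
By~\eqref{eq:bal}, the double sum is at least $|\mathcal P|$, with equality for singletons. Since $|\mathcal P|/(|\mathcal P|-1)$ strictly decreases with $|\mathcal P|$, the singleton partition is optimal for small $\rho$.\qed
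\end{proof}

\begin{example}
For the doubly symmetric binary source, $T(x_1,x_2)=\Phi(\rho^2x_1x_2)$. Replacing both $x_i$ by $\sqrt{x_1x_2}$ does not increase $\Phi(x_1)+\Phi(x_2)$. Hence, for $\rho\le\rho_0$, $\tCS$ is the non-decreasing concave envelope of
\[
\bigl(2\Phi(x)-\Phi(\rho^2x^2),\ \Phi(\rho^2x^2)\bigr),\qquad0\le x\le1 .
\]
The deterministic single-letter scheme of~\cite[Theorem~3]{chan} can only keep or discard samples. It yields at most $(0.3607+o(1))\rho^2$ key bits per bit as $\rho\to0$. The choice $x=0.9801$ yields at least $(0.3629+o(1))\rho^2$. At weak correlation, noisy test channels are therefore both a strict improvement and the last possible one.

Inequality~\eqref{eq:goal} also matches Han's inner bound. For $\rho\le\rho_0$, the supremum of $\frac1nI(f(\RZ_1^n)\wedge g(\RZ_2^n))$ over all $n$ and all maps of rate at most $R\le\ln2$ is the concave envelope of $\Phi(x)\mapsto\Phi(\rho^2x^2)$ at $R$. By the equivalences in~\cite{ppm}, this is also the optimal exponent for testing against independence with vanishing type-I error, and the optimal pattern recognition rate, when both encoders have rate $R$.
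\end{example}

For the Gaussian source, the \emph{Gaussian test channel} with parameter $a\in[0,1)$ outputs $\sqrt a\,\RZ_i$ plus independent Gaussian noise of variance $1-a$. It has $I(\RZ'_i\wedge\RZ_i)=\ell(a)/2$ and $T(\RZ'_V)=\frac m2\Gamma(\rho a)$, with $\ell$ and $\Gamma$ as in Section~\ref{sec:onegauss}.

\begin{theorem}\label{thm:gauss}
Consider the equicorrelated Gaussian source with $m\ge2$ and $0<\rho\le1/(5+2\ln m)$. Let $a^*$ be the largest maximizer of $\Gamma(\rho a)/\ell(a)$ on $(0,1)$, and put $\alpha(a)=\frac m2[\ell(a)-\Gamma(\rho a)]$. Then
\[
\tCS(\alpha(a))=\frac12\ln\frac1{1-\rho a}-\frac{\ln(1+(m-1)\rho a)}{2(m-1)}\qquad(a^*\le a<1),
\]
and $\tCS$ is linear on $[0,\alpha(a^*)]$ with $\tCS(0)=0$. These ranges cover every $\alpha\ge0$.
\end{theorem}

\begin{proof}
As in the stochastic approach to noise stability~\cite{eldan}, realize the $\RZ_i^n$ as the values at time $1$ of $m$ Brownian motions. These follow a common path $\RX_{[0,\rho]}$ and have independent increments afterwards. Let $\RS_t^i,j_i,N_i$ be the quantities of Section~\ref{sec:onegauss} for user $i$. For $t<\rho$, define $\RS_t^V$ and $j_V$ likewise, regarding $\RU_V$ as a random function of $\RX_\rho$. The $\RU_i$ are independent given $\RX_\rho$, so Lemma~\ref{lem:score}(a) gives
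\[
2T(\RU_V)=\int_0^\rho\Bigl[\sum_ij_i(t)-j_V(t)\Bigr]dt .
\]
Summing the gradient of the joint conditional law over the other users' outputs gives $\E\langle\RS_t^V,\RS_t^i\rangle=j_i(t)$. Conditioning on the common path gives
\[
\E\langle\RS_t^i,\RS_t^k\rangle\le\tfrac12\bigl[N_i(t,\rho)+N_k(t,\rho)\bigr]\qquad(i\ne k).
\]
Expanding $\E|\RS_t^V-\theta\sum_i\RS_t^i|^2\ge0$ therefore yields
\[
\sum_ij_i(t)-j_V(t)\le\sum_i\bigl[(1-\theta)^2j_i(t)+\mu\theta^2N_i(t,\rho)\bigr].
\]
With $\theta=1/(1+\mu z_t)$, each summand is the integrand in~\eqref{eq:one}. Thus, whenever $\delta(a,\rho a)\ge0$, Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:gl}
T(\RU_V)-\lambda(a)\sum_iI(\RU_i\wedge\RZ_i^n)\le\frac{mn}2\bigl[\Gamma(\rho a)-\lambda(a)\ell(a)\bigr]=\frac{mn}2\,\delta(a,\rho a),
\end{equation}
where $\lambda(a)=\rho(1-a)\Gamma'(\rho a)\in(0,1)$. By quantization, \eqref{eq:gl} also applies to Gaussian test channels, and the one with parameter $a$ attains equality.

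The function $\delta(a,\rho a)$ is negative near $a=0$ and positive near $a=1$. At its largest zero, the right side of~\eqref{eq:gl} vanishes, so that zero maximizes $\Gamma(\rho a)/\ell(a)$. Every maximizer is a zero, by differentiation. Hence the largest zero is $a^*$, and~\eqref{eq:gl} holds for all $a\ge a^*$. Since $\lambda(a)\to0$ as $a\to1$, this proves~\eqref{eq:goal} for all $\lambda\le\lambda(a^*)$. For larger $\lambda$, it holds with $\varphi(\lambda)=0$.

Finally, the total correlation of $k$ outputs of a Gaussian test channel is
\[
T_k=\tfrac12\bigl[(k-1)\ell(\rho a)-\ln(1+(k-1)\rho a)\bigr].
\]
This is convex in $k$ and zero at $k=1$, so $T_k\le\frac{k-1}{m-1}T_m$. Summing over the blocks of a partition shows that the MMI equals $T_m/(m-1)$. Proposition~\ref{pro:crit} now applies. By~\eqref{eq:gl}, every channel with $a\ge a^*$ lies on a supporting line of $\tCS$, and the line at $a^*$ passes through the origin.\qed
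\end{proof}

\begin{example}
For fixed $m$ and $\rho\to0$, Theorem~\ref{thm:gauss} gives the maximum MMI per bit as
\[
\sup_{\alpha>0}\frac{\tCS(\alpha)}\alpha\sim\rho^2\max_{0<a<1}\frac{a^2}{2\ell(a)}\approx0.204\rho^2 .
\]
For two users, the strong data processing bound discussed in~\cite{chan} is $\rho^2$, about five times larger.

The theorem also shows that the duality bound $\tCS(\alpha)\le C_{\mathrm S}(\alpha-\tCS(\alpha))$ of~\cite[Theorem~1]{chan} need not be tight for Gaussian sources. Here $C_{\mathrm S}(R)$ is the secrecy capacity at discussion rate $R$. Let $m=2$, with $\rho$ in the range of the theorem. For $a\ge a^*$, the key rate is $k=\ell(\rho^2a^2)/2$, and $\alpha(a)-k=\ell(a)-2k$. One-way discussion~\cite{wato} achieves the larger key rate $k'=\ell(\rho^2a)/2$ at the smaller discussion rate $\ell(a)/2-k'$. By time sharing, the duality bound is strict for every $\alpha>0$.
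\end{example}

\section{Conclusion and Extensions}\label{sec:end}

For balanced binary sources and equicorrelated Gaussian sources at weak correlation, no compression retains more multivariate mutual information than time-shared quantization through independent test channels. The statement is exact at each fixed correlation in the stated ranges, and it covers the whole tradeoff curve.

The ranges are not claimed to be sharp, and the binary threshold $\rho_0$ supplied by the proof is small. Some restriction is necessary in the Gaussian case. For two users, $\ell(a)-\ell(\rho^2a^2)\ge\ln(1+a)$. As $\rho\to1$, Gaussian test channels therefore have $I(\RZ'_1\wedge\RZ'_2)/I(\RZ'_1\wedge\RZ_1)\le1-c/\ell(\rho)$ for a constant $c>0$. Keeping only the signs gives the larger ratio $1-O(\sqrt{1-\rho}\,\ell(\rho))$. The location of the transition is not determined here.

General couplings and general covariance matrices are also not covered. For them, partitions other than the one into singletons may determine the MMI. A converse must then bound what the users within a block can achieve with aligned codes, which the total correlation alone does not control.

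\end{document}
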